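# OPTIMAL CENTRAL LIMIT THEOREMS FOR MARKOV CHAINS UNDER DRIFT CONDITIONS

Claude

*Autonomous unpublished manuscript*

Fix a probability distribution $\pi$ and functions $1\le f\le V$ with $\pi(f)<\infty$. Consider all $\psi$-irreducible, aperiodic Markov chains which preserve $\pi$ and satisfy $PV\le V-cf+b\mathbb 1_C$ for some positive constants $c,b$ and some petite set $C$. We find a necessary and sufficient condition for a $\pi$-integrable function to obey the central limit theorem along every one of these chains. The result covers polynomial and geometric drift alike. We also find the corresponding condition for Marcinkiewicz–Zygmund strong laws, and determine when the restriction to reversible chains enlarges the class of functions with a central limit theorem.

*AMS subject classifications.* 60J05, 60F05, 60F15.

*Key words and phrases.* Markov chains, drift conditions, central limit theorems, decreasing rearrangement, reversibility, independence sampler.

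**1. Introduction.** The subject of this paper is how much a Foster–Liapounov drift condition can say about the fluctuations of ergodic averages. The known sufficient conditions for a central limit theorem (CLT), surveyed in Jones (2004), are mainly of two kinds. The first asks that the function $g$ lie under an envelope built from the drift condition; see Chapter 17 of Meyn and Tweedie (1993), Glynn and Meyn (1996), Douc, Guillin and Moulines (2008) and Glynn and Infanger (2024). The second asks for moments of $g$ under the invariant distribution $\pi$. For a geometrically ergodic chain, $\pi(g^2\log^+|g|)<\infty$ is enough [Doukhan, Massart and Rio (1994)]. A second moment is enough under reversibility [Kipnis and Varadhan (1986), Roberts and Rosenthal (1997)], but not in general [Bradley (1983), Häggström (2005)].

Write $\bar g=g-\pi(g)$. For the polynomial drift condition $PV\le V-cV^\alpha+b\mathbb 1_C$, with $C$ an atom, the main hypotheses of Theorem 4.4 of Jarner and Roberts (2002) are that $|\bar g|\le V^{\alpha+\eta-1}$ outside $C$ and that $\pi(V^{\alpha+2\eta-1})<\infty$. The second hypothesis says precisely that the envelope is square integrable with weight $V^{1-\alpha}$. Can the envelope be dropped in favour of $\pi(\bar g^2V^{1-\alpha})<\infty$? If not, exactly which CLTs does the drift condition imply? The last question does not seem to have been asked, even for geometric drift. It is natural in Markov chain Monte Carlo, where $\pi$, $V$ and $g$ are explicit and a drift condition is often all that has been proved about $P$.

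To answer it, fix $\pi$ and finite functions $1\le f\le V$ with $\pi(f)<\infty$. Let $\mathcal D$ be the class of $\psi$-irreducible, aperiodic kernels $P$ with $\pi P=\pi$ and

$$PV\le V-cf+b\mathbb 1_C, \tag{1}$$

where the positive constants $c,b$ and the petite set $C$ may depend on $P$. Polynomial drift is the case $f=V^\alpha$, and geometric drift is the case $f=V$. Given $g\in L^1(\pi)$, let $Q_j$ be the decreasing rearrangement of $|\bar g|V/f$ on the set $\{2^j\le V<2^{j+1}\}$, taken with respect to the measure $(f/V)\,d\pi$. Our main result, Theorem 4.1, shows that the CLT holds for $g$ under every $P\in\mathcal D$ if and only if

$$\int_0^\infty\Big(\sum_{j=0}^\infty Q_j(t)\Big)^2dt<\infty. \tag{2}$$

Thus every CLT whose only assumption on $P$ is membership of $\mathcal D$ is a special case. For the reversible members of $\mathcal D$, the exact condition is obtained by moving the square inside the sum:

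$$\int_0^\infty\sum_{j=0}^\infty Q_j(t)^2\,dt=\pi(\bar g^2V/f)<\infty. \tag{3}$$

Replacing the exponent 2 by $p\in(1,2)$ in the two integrals gives the exact conditions for the strong law with normalization $n^{1/p}$.

Corollary 4.2 derives envelope and moment conditions from (2), and Example 5.3 shows that (2) is strictly weaker than both, already for geometric drift. Theorem 4.3 identifies the triples $(\pi,V,f)$ for which (2) and (3) are equivalent. When $\pi$ is nonatomic, this happens only if $V$ is essentially bounded. So the envelope of Jarner and Roberts can be dropped for reversible chains, but not in general.

The sufficiency of (2) rests on a rearrangement inequality for sums over excursions, Theorem 3.2. Necessity follows from a construction, Theorem 3.5, which works on any given state space. The use of quantile functions to obtain sharp CLTs is due to Doukhan, Massart and Rio (1994), whose condition involves the law of $g$ and the mixing rate. The new feature here is the separate rearrangement within each level of $V$.

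The reversible case with exponent 2 is close to known results and is included for comparison. Sufficiency is in essence the Kipnis–Varadhan theorem combined with a weighted Poincaré inequality of the kind in Cattiaux, Gozlan, Guillin and Roberto (2010). Necessity uses an independence sampler, for which the functions of finite asymptotic variance were found by Deligiannidis and Lee (2018). Characterizations of the CLT for one fully specified kernel address a different question; see Chen (1999), Bednorz, Łatuszyński and Latała (2008) and Brown, Rosenthal and Zhou (2026).

Section 2 fixes notation and states two regeneration results. Upper and lower bounds for excursion sums are proved in Section 3, and the limit theorems are deduced in Section 4. Section 5 contains three examples.

**2. Definitions and two regeneration results.** The state space $(E,\mathcal E)$ has a countably generated $\sigma$-algebra, and functions on it are measurable and real valued unless they are defined by sums or expectations. Our terminology is that of Meyn and Tweedie (1993). We write $\mathsf P_x$ and $\mathsf E_x$ for the law and expectation of the chain $(X_n)$ with kernel $P$ started at $x$.

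By Chapters 11 and 14 of that book, every $P\in\mathcal D$ is positive Harris recurrent and $c\pi(f)\le b\pi(C)$. Hence $\pi(C)>0$, and our assumption $\pi(f)<\infty$ is needed for $\mathcal D$ to be nonempty. The assumption $f\le V$ is only a normalization: if $PV\le V-f+b\mathbb 1_C$ with $V\ge0$, then $f\le V+b$, and a constant may be added to $V$.

For $g\in L^1(\pi)$ put $S_n=\sum_{k=1}^n\bar g(X_k)$. We use the following terms.

- The CLT, or *limit theorem of order* 2, holds for $g$ if there is $0\le\sigma^2<\infty$ such that $n^{-1/2}S_n$ converges weakly to $N(0,\sigma^2)$ under every $\mathsf P_x$. It *fails everywhere* if $(n^{-1/2}S_n)$ is tight under no $\mathsf P_x$.
- For $1<p<2$, the *limit theorem of order* $p$ holds if $n^{-1/p}S_n\to0$ almost surely under every $\mathsf P_x$. It *fails everywhere* if $\limsup n^{-1/p}|S_n|=\infty$ almost surely under every $\mathsf P_x$.

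Given a set $C$ with $\pi(C)>0$, let $\tau=\min\{n\ge1:X_n\in C\}$ and

$$Y(g)=\sum_{k=1}^{\tau-1}|g(X_k)|. \tag{4}$$

Let $\mathsf P_C=\int_C\pi(dx)\mathsf P_x$, a measure of total mass $\pi(C)$, and let $\mathsf E_C$ denote integration with respect to it. Theorem 10.4.9 of Meyn and Tweedie (1993) gives

$$\mathsf E_C\Big[\sum_{k=1}^{\tau}u(X_k)\Big]=\pi(u),\qquad u\ge0. \tag{5}$$

The next two propositions are variants of known results; see Chen (1999). Proofs of the forms we need are in the Appendix.

PROPOSITION 2.1. *Let $P$ be aperiodic and positive Harris recurrent, let $C$ be petite with $\pi(C)>0$ and let $1<p\le2$. If $\pi(|g|^p)<\infty$ and $\mathsf E_C[Y(\bar g)^p]<\infty$, then the limit theorem of order $p$ holds for $g$. When $p=2$, the process $(n^{-1/2}S_{\lfloor nt\rfloor})_{0\le t\le1}$ also converges weakly to $\sigma$ times a standard Brownian motion.*

For the converse direction, suppose that

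$$P(x,\cdot)\ge s(x)\nu(\cdot),\qquad x\in E, \tag{6}$$

where $\nu$ is a probability measure, $s\ge0$ and $\pi(s)>0$. As in Nummelin (1984), generate the step from $x$ by drawing from $\nu$ with probability $s(x)$, and from the normalized remainder otherwise. Let $R$ be the first $n\ge1$ at which $X_n$ is drawn from $\nu$, and put

$$\xi=\sum_{k=0}^{R-1}\bar g(X_k). \tag{7}$$

PROPOSITION 2.2. *Let $P$ be aperiodic and positive Harris recurrent and satisfy* (6). *Let $g\in L^1(\pi)$ and $1<p\le2$. If $\mathsf E_\nu|\xi|^p=\infty$, then the limit theorem of order $p$ fails everywhere for $g$.*

We now define the rearrangements. Put

$$\rho=f/V,\qquad \mu(dx)=\rho(x)\pi(dx),\qquad E_j=\{2^j\le V<2^{j+1}\},\quad j\ge0.$$

We call $E_j$ the $j$th *level*. For any function $g$, centred or not, let $h=|g|/\rho$ and, for $\lambda,t>0$,

$$a_j(\lambda)=\mu(E_j\cap\{h>\lambda\}),\qquad Q_j(t)=\int_0^\infty\mathbb 1_{(a_j(\lambda)>t)}\,d\lambda,\qquad Q_g=\sum_{j=0}^\infty Q_j. \tag{8}$$

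Condition (2) thus reads $\int Q_{\bar g}^2<\infty$. Each $Q_j$ is nonincreasing, and Fubini's theorem gives

$$\int_0^vQ_j(t)\,dt=\int_0^\infty\min\{a_j(\lambda),v\}\,d\lambda. \tag{9}$$

The function $Q_j$ is equimeasurable with $h\mathbb 1_{E_j}$, that is, $\int F(Q_j)\,dt=\int_{E_j}F(h)\,d\mu$ whenever $F\ge0$ and $F(0)=0$. Since $\rho\le1$, it follows that for $p\ge1$,

$$\pi(|g|^p)\le\pi\big(|g|^p(V/f)^{p-1}\big)=\mu(h^p)=\sum_j\int Q_j^p\le\int Q_g^p. \tag{10}$$

We have $Q_j(t)=0$ for $t\ge\mu(E_j)$, and $\mu(E_j)\le\min\{1,2^{-j}\pi(f)\}$. So $Q_g$ vanishes on $[1,\infty)$, and for $t<1$ the number of nonzero terms in $Q_g(t)$ is at most

$$n(t)=1+\log_2(\pi(f)/t). \tag{11}$$

Finally, $Q_g$ increases with $|g|$, and $Q_{g+g'}(t)\le Q_g(t/2)+Q_{g'}(t/2)$. The functions with $\int Q_g^p<\infty$ therefore form a vector space.

**3. Drift conditions and excursion sums.** Let $P\in\mathcal D$, with $c$ and $C$ as in (1). Put $\sigma_C=\min\{n\ge0:X_n\in C\}$ and define a kernel $U$ by

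$$Uu(x)=\mathsf E_x\Big[\sum_{k=0}^{\sigma_C-1}\rho(X_k)u(X_k)\Big].$$

Let $0<\eta\le1$. As in Lemma 3.5 of Jarner and Roberts (2002), concavity gives $PV^\eta\le(V-cf)^\eta\le V^\eta-c\eta\rho V^\eta$ outside $C$. The Comparison Theorem 14.2.2 of Meyn and Tweedie (1993) then yields

$$UV^\eta\le\frac{V^\eta}{c\eta},\qquad0<\eta\le1. \tag{12}$$

We first bound the weighted time which an excursion spends in part of a single level.

LEMMA 3.1. *Let $P\in\mathcal D$, let $A$ be a measurable subset of some $E_j$ and put $\kappa=2/c$. Then, for every event $F$,*

$$\mathsf E_C\big[Y(\rho\mathbb 1_A)\mathbb 1_F\big]\le\int_1^\infty\min\{\mu(A),\,\theta\kappa\,\mathsf P_C(F)\}\,\frac{d\theta}{\theta^2}. \tag{13}$$

PROOF. Since $\mathbb 1_A\le2^{-j}V$, (12) shows that $U\mathbb 1_A\le\kappa$ on $E_j$. Write $L=Y(\rho\mathbb 1_A)$ and

$$m(r)=\mathsf E_C[(L-r)^+]=\int_r^\infty\mathsf P_C(L>y)\,dy,\qquad r\ge0.$$

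By (5), $m(0)\le\mu(A)$.

On $\{L>r\}$, consider the first time at which the partial sums defining $L$ exceed $r$. At that time the chain is in $A\setminus C$, and $L-r$ is at most the sum of the terms from that time on, the current one included. The strong Markov property gives $m(r)\le\kappa\,\mathsf P_C(L>r)$. Thus $m\le-\kappa m'$ almost everywhere, and so $m(r)\le\mu(A)e^{-r/\kappa}$.

Put $a=\mu(A)$ and $v=\kappa\,\mathsf P_C(F)$. We may assume that both are positive. Since $L\mathbb 1_F\le r\mathbb 1_F+(L-r)^+$,

$$\mathsf E_C[L\mathbb 1_F]\le rv/\kappa+ae^{-r/\kappa}.$$

With $r=\kappa\log^+(a/v)$, the right-hand side equals $a$ if $a\le v$, and $v+v\log(a/v)$ otherwise. In both cases this is the value of the integral in (13). $\square$

The bound (13) has the same form on every level. It can therefore be summed over the levels before any norm is taken.

THEOREM 3.2. *Let $P\in\mathcal D$ and $1<p<\infty$. Then, for every function $g$,*

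$$\mathsf E_C[Y(g)^p]\le p^p\,(2/c)^{p-1}\int_0^\infty Q_g(t)^p\,dt. \tag{14}$$

PROOF. With $A_j(\lambda)=E_j\cap\{h>\lambda\}$ we have

$$Y(g)=\sum_j\int_0^\infty Y(\rho\mathbb 1_{A_j(\lambda)})\,d\lambda.$$

Lemma 3.1 and (9) give, for every event $F$,

$$\mathsf E_C[Y(g)\mathbb 1_F]\le\int_1^\infty\int_0^{\theta\kappa\mathsf P_C(F)}Q_g(t)\,dt\,\frac{d\theta}{\theta^2}. \tag{15}$$

Let $Z\ge0$ be a bounded random variable, and let $Z^*(t)=\int_0^\infty\mathbb 1_{(\mathsf P_C(Z>z)>t)}\,dz$ be its decreasing rearrangement. Take $F=\{Z>z\}$ in (15) and integrate over $z$. With $p'=p/(p-1)$, Hölder's inequality gives

$$\begin{aligned}
\mathsf E_C[Y(g)Z]&\le\int_1^\infty\int_0^\infty Q_g(t)\,Z^*\Big(\frac t{\theta\kappa}\Big)dt\,\frac{d\theta}{\theta^2}\\
&\le\|Q_g\|_p\,\mathsf E_C[Z^{p'}]^{1/p'}\int_1^\infty(\theta\kappa)^{1/p'}\frac{d\theta}{\theta^2}
=p\,\kappa^{1/p'}\|Q_g\|_p\,\mathsf E_C[Z^{p'}]^{1/p'}.
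\end{aligned}$$

The choice $Z=(Y(g)\wedge n)^{p-1}$ shows that $\mathsf E_C[(Y(g)\wedge n)^p]^{1/p}\le p\kappa^{1/p'}\|Q_g\|_p$. Letting $n\to\infty$ proves (14). $\square$

3.1. *Reversible chains.* Under reversibility, $(\sum_jQ_j)^p$ can be replaced by $\sum_jQ_j^p$. The proof is Schur's test with powers of $V$ as test functions.

THEOREM 3.3. *Let $P\in\mathcal D$ be reversible with respect to $\pi$ and let $1<p\le2$. Then, for every function $g$,*

$$\mathsf E_C[Y(g)^p]\le3c^{1-p}\,\pi\big(|g|^p(V/f)^{p-1}\big). \tag{16}$$

PROOF. By convexity and telescoping,

$$Y(g)^p\le p\sum_{k=1}^{\tau-1}|g(X_k)|\Big(\sum_{l=k}^{\tau-1}|g(X_l)|\Big)^{p-1}.$$

Since $p-1\le1$, the Markov property, Jensen's inequality and (5) give

$$\mathsf E_C[Y(g)^p]\le p\,\mu\big(h\,(Uh)^{p-1}\big)\le p\,\mu(h^p)^{1/p}\mu\big((Uh)^p\big)^{(p-1)/p}. \tag{17}$$

If $I_{C^c}$ denotes multiplication by $\mathbb 1_{C^c}$, then $Uu=\sum_{n\ge0}I_{C^c}(PI_{C^c})^n(\rho u)$. Reversibility therefore gives $\mu(u\,Uv)=\mu(v\,Uu)$ for all $u,v\ge0$. By Hölder's inequality and (12),

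$$(Uh)^p\le(UV)^{p-1}\,U(h^pV^{1-p})\le c^{1-p}V^{p-1}\,U(h^pV^{1-p}).$$

Integrating, and using the symmetry and (12) with $\eta=p-1$, we get

$$\mu\big((Uh)^p\big)\le c^{1-p}\mu\big(h^pV^{1-p}\,UV^{p-1}\big)\le\frac{\mu(h^p)}{c^p(p-1)}.$$

Insert this into (17) and note that $p(p-1)^{-(p-1)/p}\le2e^{1/e}<3$. $\square$

3.2. *Chains which attain the bounds.* To show that Theorem 3.2 is sharp, we build a chain which passes through sets of comparable mass in many levels, one after the other. The contributions of these sets then add up within a single excursion.

Fix a function $g$. A *cell* is a set of positive $\mu$-measure of the form

$$B=E_j\cap\{2^l\le\pm g/\rho<2^{l+1}\},\qquad j\ge0,\ l\in\mathbb Z.$$

It has level $j$, sign $\pm$ and *height* $h_B=2^l$. Its *rank* is the integer $k\ge0$ with $2^{-k-1}<\mu(B)\le2^{-k}$. Cells are disjoint, so there are finitely many of each rank. Among the cells with given level, sign and rank, call the one of greatest height *principal*. Let $H_k$ be the sum of the heights of the principal cells of rank $k$.

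LEMMA 3.4. *For $1<p<\infty$ there is a constant $K_p$, depending only on $p$, such that*

$$\int_0^\infty Q_g(t)^p\,dt\le K_p\sum_{k=0}^\infty2^{-k}H_k^p. \tag{18}$$

PROOF. We have $a_j(\lambda)\le\sum_{B\subset E_j}\mu(B)\mathbb 1_{(\lambda<2h_B)}$, where the sum is over cells. The heights of the cells with given level, sign and rank are distinct powers of 2, so they add up to at most twice the height of the principal one. By (9) and the subadditivity of $\min\{\cdot,v\}$,

$$vQ_g(v)\le\int_0^vQ_g(t)\,dt\le\sum_B2h_B\min\{\mu(B),v\}\le4\sum_kH_k\min\{2^{-k},v\}.$$

Taking $v=2^{-n}$ gives

$$2^{-n/p}Q_g(2^{-n})\le4\sum_kd_{n-k}\,2^{-k/p}H_k,\qquad d_i=2^{-i/p}\min\{2^i,1\}.$$

The sequence $(d_i)_{i\in\mathbb Z}$ is summable because $p>1$. Since $\int Q_g^p\le\sum_{n\ge1}2^{-n}Q_g(2^{-n})^p$, Young's convolution inequality proves (18). $\square$

THEOREM 3.5. *Let $g\in L^1(\pi)$ with $\pi(g)=0$. There is a kernel $P\in\mathcal D$, with $c=1/8$, which satisfies a minorization* (6) *such that*

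$$\mathsf E_\nu|\xi|^p\ge\frac1{4^{p+1}K_p}\int_0^\infty Q_g(t)^p\,dt,\qquad1<p<\infty. \tag{19}$$

PROOF. Group the principal cells according to their rank, their sign and the parity of their level. List the cells of each nonempty group as $B_1,\dots,B_r$ in order of decreasing level, and call this list a *corridor*. Successive levels in a corridor differ by at least 2.

Put $\rho'=2^{-k-2}\rho/\mu(B)$ on each principal cell $B$ of rank $k$, and $\rho'=\rho/2$ elsewhere. Then $\rho/4\le\rho'\le\rho/2$, and the measure $\mu'(dx)=\rho'(x)\pi(dx)$ gives mass $2^{-k-2}$ to every principal cell of rank $k$.

Let $D$ be the union of the principal cells which are not last in their corridor, and $D'$ the union of those which are not first. Then $\mu'(D)=\mu'(D')$, so $E\setminus D$ and $E\setminus D'$ have the same $\mu'$-measure $z\le1$. We have $z>0$, since $E\setminus D$ contains every last cell and equals $E$ if there are no cells. Let $\nu=\mu'(\,\cdot\mid E\setminus D')$ and define

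$$J(x,\cdot)=\begin{cases}\mu'(\,\cdot\mid B_{i+1}),&x\in B_i,\ i<r,\text{ in a corridor }B_1,\dots,B_r,\\ \nu,&x\notin D,\end{cases}$$

$$P(x,\cdot)=\rho'(x)J(x,\cdot)+(1-\rho'(x))\delta_x.$$

We check that $P\in\mathcal D$. The kernel $J$ carries the restriction of $\mu'$ to $D$ onto its restriction to $D'$, and it does the same for the complements. Hence $\mu'J=\mu'$, which gives $\pi P=\pi$. The minorization (6) holds with $s=\rho'\mathbb 1_{E\setminus D}$, and $\pi(s)=z>0$. Corridors are finite, so $E\setminus D$ is reached from every state and $P$ is $\nu$-irreducible. It is aperiodic because $P(x,\cdot)\ge\frac12\delta_x$.

For the drift condition, note that $\nu(V)\le\pi(f)/z<\infty$, and let

$$C=\{x\notin D:V(x)\le2\nu(V)\}.$$

This set is small, since $s\ge1/(4V)\ge1/(8\nu(V))$ on it. If $x\in D\cap E_j$, then $JV(x)\le2^{j-1}\le V(x)/2$. If $x\notin D$, then $JV(x)=\nu(V)$. Thus $JV\le V/2+\nu(V)\mathbb 1_C$ everywhere, and

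$$PV\le V-\tfrac12\rho'V+\nu(V)\mathbb 1_C\le V-\tfrac18f+\nu(V)\mathbb 1_C.$$

It remains to prove (19). Suppose that $X_0=x$ lies in the first cell of a corridor $B_1,\dots,B_r$ of rank $k$. Before time $R$ the chain visits exactly one point $x_i$ of each $B_i$, and it stays there for a geometric time with mean $1/\rho'(x_i)\ge1/\rho(x_i)$. The values $g(x_i)$ all have the same sign. Therefore

$$\mathsf E_x|\xi|^p\ge(\mathsf E_x|\xi|)^p\ge\Big(\sum_{i=1}^rh_{B_i}\Big)^p.$$

Also $\nu(B_1)=2^{-k-2}/z\ge2^{-k-2}$. There are at most four corridors of rank $k$, so if $H_k>0$ one of them has total height at least $H_k/4$. Summing over $k$ gives

$$\mathsf E_\nu|\xi|^p\ge\sum_k2^{-k-2}(H_k/4)^p,$$

and (19) follows from Lemma 3.4. $\square$

Among reversible chains, a single kernel is extremal for all $g$.

THEOREM 3.6. *Let $P$ be the independence sampler with target $\pi$ and proposal $\nu=\mu/\pi(\rho)$. Then $P$ is a reversible member of $\mathcal D$, it satisfies* (6) *with $s=\rho$, and for all $g\in L^1(\pi)$ and $p\ge1$,*

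$$\mathsf E_\nu|\xi|^p\ge\pi(\rho)^p\,\pi\big(|\bar g|^p(V/f)^{p-1}\big). \tag{20}$$

PROOF. With $q=\rho/\pi(\rho)$, the kernel is

$$P(x,dy)=\big(q(x)\wedge q(y)\big)\pi(dy)+(1-a(x))\delta_x(dy),\qquad a(x)=\int q(x)\wedge q(y)\,\pi(dy),$$

which is reversible. Since $\rho\le1$, we have $q(x)\wedge q(y)\ge\rho(x)q(y)$. This gives (6) with $s=\rho>0$, and hence irreducibility and aperiodicity. It also shows that $\rho\le a\le q$.

Put $\beta(\varepsilon)=\pi((\varepsilon\wedge q)V)$. Then

$$PV=V-aV+\beta(q)\le V-f+\beta(q).$$

The function $\beta$ is nondecreasing and bounded by $\pi(f)/\pi(\rho)$, and $\beta(\varepsilon)\to0$ as $\varepsilon\to0$ by dominated convergence. Choose $\varepsilon>0$ with $\beta(\varepsilon)\le1/2$. As $f\ge1$, (1) holds with $c=1/2$ and the small set $C=\{q\ge\varepsilon\}$.

Starting from $x$, the chain rejects $k-1$ proposals and then regenerates with probability $(1-a(x))^{k-1}\rho(x)$. On this event $\xi=k\bar g(x)$. By Jensen's inequality for the geometric distribution,

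$$\mathsf E_x|\xi|^p\ge|\bar g(x)|^p\,\frac{\rho(x)}{a(x)^{p+1}}\ge|\bar g(x)|^p\,\frac{\rho(x)}{q(x)^{p+1}}.$$

Integration with respect to $\nu(dx)=q(x)\pi(dx)$ gives (20). $\square$

**4. Central limit theorems.** The bounds of Section 3 combine to give the main result.

THEOREM 4.1. *Let $\pi$ be a probability measure and let $1\le f\le V<\infty$ with $\pi(f)<\infty$. Let $g\in L^1(\pi)$ and $1<p\le2$.*

(i) *If*

$$\int_0^\infty Q_{\bar g}(t)^p\,dt<\infty, \tag{21}$$

*then the limit theorem of order $p$ holds for $g$ under every $P\in\mathcal D$. Otherwise it fails everywhere for some $P\in\mathcal D$.*

(ii) *If*

$$\pi\big(|\bar g|^p(V/f)^{p-1}\big)<\infty, \tag{22}$$

*then the limit theorem of order $p$ holds for $g$ under every reversible $P\in\mathcal D$. Otherwise it fails everywhere for the independence sampler of Theorem* 3.6.

PROOF. By (10), either condition implies $\pi(|g|^p)<\infty$. The positive statements follow from Proposition 2.1, together with Theorem 3.2 or Theorem 3.3 applied to $\bar g$. The negative statements follow from Proposition 2.2, together with Theorem 3.5 applied to $\bar g$ or Theorem 3.6. $\square$

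By Proposition 2.1, the CLTs in Theorem 4.1 also hold in functional form. When $C$ is an atom, the proof of that proposition shows that $\sigma^2=\mathsf E_C[(\sum_{k=1}^\tau\bar g(X_k))^2]$. Then (10) and (14) give the explicit bound $\sigma\le(1+\sqrt{8/c}\,)\|Q_{\bar g}\|_2$, which does not involve $b$.

Condition (21) can often be checked without computing any rearrangement.

COROLLARY 4.2. *In the setting of Theorem* 4.1*, put $h=|\bar g|V/f$. Each of the following conditions implies* (21):

(a) *$h\le\Psi(V)$ and $\mu(\Psi(V)^p)<\infty$, where $\Psi>0$ and $v^{-\varepsilon}\Psi(v)$ is nondecreasing for some $\varepsilon>0$.*

(b) *$p=2$ and $\mu(h^2\log^+h)<\infty$.*

(c) *$p=2$ and $\mu(h^2w(V))<\infty$, where $w>0$ is nondecreasing and $\sum_j1/w(2^j)<\infty$.*

PROOF. For (a) we may take $h=\Psi(V)$. Fix $t$ with $\sum_jQ_j(t)>0$, and let $i$ be the largest index with $Q_i(t)>0$. Then $\mu(E_i)>t$, so $Q_i(t)\ge\Psi(2^i)$. For $j<i$,

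$$Q_j(t)\le\Psi(2^{j+1})\le2^{-\varepsilon(i-j-1)}Q_i(t).$$

Hence $(\sum_jQ_j)^p$ is at most a constant times $\sum_jQ_j^p$, whose integral is $\mu(\Psi(V)^p)$.

For (b), let $t<1$. The Cauchy–Schwarz inequality and (11) give $Q_{\bar g}(t)^2\le n(t)\sum_jQ_j(t)^2$. If $Q_j(t)>t^{-1/4}$, then $n(t)\le n(1)+4\log_2Q_j(t)$. Therefore

$$Q_{\bar g}(t)^2\le n(t)^2t^{-1/2}+\sum_jQ_j(t)^2\big(n(1)+4\log_2^+Q_j(t)\big),$$

and the right-hand side is integrable over $(0,1)$.

For (c), use $Q_{\bar g}^2\le\big(\sum_j1/w(2^j)\big)\sum_jw(2^j)Q_j^2$. $\square$

Consider the case $f=V^\alpha$ with $0\le\alpha\le1$. Part (a) gives the CLT when $|\bar g|\le KV^{\alpha+\eta-1}$ for a constant $K$ and $\pi(V^{\alpha+2\eta-1})<\infty$. For a given $P$ and $g\in L^2(\pi)$, the bound on $\bar g$ is needed only outside $C$, because (4) does not involve values on $C$. This is the CLT of Theorem 4.4 of Jarner and Roberts (2002), now for any petite set and any $\eta>0$. Part (b) shows that no envelope is needed if

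$$\pi\big(\bar g^2V^{1-\alpha}\log^+(|\bar g|V^{1-\alpha})\big)<\infty.$$

For $\alpha=1$ this is the condition of Doukhan, Massart and Rio (1994).

For bounded $g$ and $\alpha<1$, part (a) gives the limit theorem of order $p$ whenever $\pi(V^{(p-1)(1-\alpha)})<\infty$. If $g$ is the indicator of a set with probability strictly between 0 and 1, then $|\bar g|$ is bounded away from zero, and Theorem 4.1(ii) shows that this condition cannot be weakened.

We next determine when reversibility makes a difference. Let $N_k$ be the number of levels $E_j$ which contain a measurable set $B$ with $2^{-k-1}<\mu(B)\le2^{-k}$. This number is finite and depends only on $(\pi,V,f)$.

THEOREM 4.3. *Let $\pi$, $V$ and $f$ be as in Theorem* 4.1. *The following statements are equivalent*:

(i) *The CLT holds under every $P\in\mathcal D$ for every $g\in L^1(\pi)$ with $\pi(\bar g^2V/f)<\infty$.*

(ii) *$\sup_kN_k<\infty$.*

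*If $\pi$ is nonatomic, they hold if and only if $V$ is $\pi$-essentially bounded.*

PROOF. Suppose that $N_k\le N$ for all $k$, and form the cells of $\bar g$. At most $2N$ principal cells have rank $k$, and each such cell $B$ satisfies $2^{-k}h_B^2\le2\mu(h^2\mathbb 1_B)$. By the Cauchy–Schwarz inequality, $\sum_k2^{-k}H_k^2\le4N\mu(h^2)$. Statement (i) now follows from Lemma 3.4 and Theorem 4.1.

Suppose instead that (ii) fails. For each $n\ge1$ choose $k_n$ with $M_n=N_{k_n}\ge8^n$. Let $A_n$ be a union of $M_n$ sets, lying in different levels, each with $\mu$-measure in $(2^{-k_n-1},2^{-k_n}]$. Put

$$c_n=2^{-n}(M_n2^{-k_n})^{-1/2},\qquad h_0=\sum_nc_n\mathbb 1_{A_n}.$$

By Minkowski's inequality, $\mu(h_0^2)\le1$. Redefine $h_0$ to be zero on the null set where it is infinite, and let $g_0=\rho h_0$. Then $\pi(g_0)\le1$ and $\pi(g_0^2V/f)\le1$. On the other hand, $Q_{g_0}(t)\ge M_nc_n$ for $t\le2^{-k_n-1}$, so

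$$\int Q_{g_0}^2\ge M_n^2c_n^22^{-k_n-1}\ge2^{n-1}\qquad\text{for all }n.$$

Choose a level $E_i$ with $\pi(E_i)>0$ and put $g=g_0-\pi(g_0)\mathbb 1_{E_i}/\pi(E_i)$. The function $Q_{\mathbb 1_{E_i}}$ is bounded and has bounded support. Hence $\pi(g)=0$ and $\pi(g^2V/f)<\infty$, while $\int Q_g^2=\infty$. By Theorem 4.1, (i) fails.

Finally, if $\pi$ is nonatomic, then $N_k$ is the number of levels with $\mu(E_j)>2^{-k-1}$. This increases to the number of levels of positive measure, which is finite exactly when $V$ is essentially bounded. $\square$

A bounded $V$ gives uniform ergodicity, and (i) is then the theorem of Cogburn (1972). Taking $f=V$ shows that examples like those of Bradley (1983) and Häggström (2005) exist for every nonatomic $\pi$ and every $\pi$-integrable $V\ge1$ which is not essentially bounded.

**5. Examples.** The first example applies Corollary 4.2, the second applies Theorem 4.3, and the third needs the full criterion.

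EXAMPLE 5.1. Let $X_{n+1}=(X_n+W_{n+1})^+$, where the $W_n$ are i.i.d. and integrable with negative mean. This random walk is irreducible and aperiodic, and its compact sets are petite. For $V(x)=x+1$,

$$PV(x)-V(x)=\mathsf E[\max(W_1,-x)]\to\mathsf E[W_1]<0,\qquad x\to\infty.$$

So (1) holds with $f=1$. Let $\Phi\ge1$ be any nondecreasing function with

$$\int(x+1)\Phi(x)^2\,\pi(dx)<\infty. \tag{23}$$

Corollary 4.2(a), with $\Psi(v)$ a multiple of $v\Phi(v-1)$, gives the CLT for all $|g|\le\Phi$. Thus the linear drift function suffices however fast $g$ grows. For $\Phi(x)=(x+1)^r$ with $r\ge0$, (23) holds when $\mathsf E[(W_1^+)^{2r+2}]<\infty$ [Kiefer and Wolfowitz (1956)], and we recover the usual moment condition for this chain.

EXAMPLE 5.2. Let $E=\{1,2,\dots\}$, and write $\asymp$ for equality up to bounded factors.

Suppose first that $\pi(x)\asymp\theta^x$ and $f(x)=V(x)=\beta^x$, where $1<\beta<1/\theta$. Each level $E_j$ consists of boundedly many integers within a bounded distance of $j/\log_2\beta$. Every nonempty subset of $E_j$ therefore has measure $\asymp\theta^{j/\log_2\beta}$, and $N_k$ is bounded. By Theorem 4.3, every chain in $\mathcal D$, reversible or not, satisfies the CLT for all $g\in L^2(\pi)$.

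Suppose next that $\pi(x)\asymp x^{-a}$, $V(x)=x^m$ and $f=V^\alpha$, where $m>0$, $0\le\alpha\le1$ and $a>1+m\alpha$. Then $\mu(x)\asymp x^{-r}$ with $r=a+m(1-\alpha)>1$. For large $j$, the points of $E_j$ have mass $\asymp2^{-jr/m}$ and the whole level has mass $\asymp2^{-j(r-1)/m}$. Adding points one at a time shows that, for a constant $K$ and all large $k$, the level $E_j$ is counted in $N_k$ whenever

$$\frac{km}r+K\le j\le\frac{km}{r-1}-K.$$

Hence $N_k\to\infty$. So some $g$ with $\pi(\bar g^2V^{1-\alpha})<\infty$ fails the CLT for some $P\in\mathcal D$, although it satisfies the CLT for every reversible one.

EXAMPLE 5.3. Let $\pi(dx)=e^{-x}dx$ on $[0,\infty)$ and $f(x)=V(x)=2^x$. Then $\mu=\pi$ and $E_j=[j,j+1)$. For $n\ge1$ choose an integer $1\le r_n\le2^n$ and put

$$m_n=\exp(-2^{n+2}),\qquad \gamma_n=n^{-1}m_n^{-1/2},\qquad\varepsilon_n=m_n/r_n.$$

In each level $E_j$ with $2^n\le j<2^n+r_n$, choose an interval of probability $\varepsilon_n$ and let $g=\gamma_n$ on it. Let $g=0$ elsewhere.

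The law of $g$ under $\pi$ does not depend on $(r_n)$. It satisfies $\pi(g^2)=\sum n^{-2}<\infty$ and $\pi(g^2\log^+g)=\infty$. A nondecreasing envelope of $g$ has second moment at least $\gamma_n^2\exp(-2^{n+1})$ for every $n$, so no such envelope is square integrable. Thus neither (a) nor (b) of Corollary 4.2 gives a CLT.

Constants satisfy (21) by (11), so centring can be ignored. We have $Q_g=\sum_nr_n\gamma_n\mathbb 1_{(0,\varepsilon_n)}$. Since $\varepsilon_{n+1}\le\varepsilon_n/2$,

$$\min\{\varepsilon_n,\varepsilon_l\}\le2^{-|n-l|/2}\sqrt{\varepsilon_n\varepsilon_l},$$

and expanding the square gives

$$\int Q_g^2\asymp\sum_nr_n^2\gamma_n^2\varepsilon_n=\sum_n\frac{r_n}{n^2}.$$

The CLT therefore holds throughout $\mathcal D$ if and only if $\sum r_n/n^2<\infty$. For $r_n=\lceil\sqrt n\,\rceil$ it holds for every chain in $\mathcal D$, and for $r_n=n$ it fails for one of them.

## APPENDIX

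We prove the two propositions of Section 2. Both proofs use the following remark.

For an aperiodic positive Harris chain, the laws of $(X_k,X_{k+1},\dots)$ under any two initial distributions are arbitrarily close in total variation when $k$ is large [Theorem 13.3.3 of Meyn and Tweedie (1993)]. Replacing the first $k$ summands by zero changes all the $S_n$ by at most one finite random variable. Hence each statement in the propositions about weak convergence, tightness or almost sure behaviour holds for all initial distributions once it holds for one.

PROOF OF PROPOSITION 2.1. We apply the martingale method of Gordin and Lifšic (1978) to the excursions from $C$. Start the chain from $\pi_C=\pi(\cdot\mid C)$. Let $0=\tau_0<\tau_1<\cdots$ be the times of its visits to $C$, and put

$$Z_i=X_{\tau_i},\qquad\chi_i=\sum_{k=\tau_{i-1}+1}^{\tau_i}\bar g(X_k),\qquad\zeta_i=\sum_{k=\tau_{i-1}+1}^{\tau_i}|\bar g(X_k)|.$$

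The excursions form a stationary ergodic sequence, being induced from the ergodic stationary chain. By the hypotheses $\zeta_1\in L^p$, and by (5) $\chi_1$ has mean zero. So $u(x)=\mathsf E_x[\chi_1]$ lies in $L^p(\pi_C)$ and has mean zero.

Let $\tilde P$ be the kernel of $(Z_i)$, which preserves $\pi_C$. The set $C$ is small and $\pi(C)>0$, so there are an integer $N$ and a measure $\nu_0$ with $\nu_0(C)>0$ such that $P^N(x,\cdot)\ge\nu_0$ on $C$. Put $K=N^{-1}\sum_{i=1}^N\tilde P^i$. For $x\in C$ and $B\subset C$,

$$K(x,B)\ge N^{-1}P^N(x,B)\ge N^{-1}\nu_0(B).$$

Let $\Pi$ denote integration with respect to $\pi_C$. By this Doeblin condition, the norm of $K^n-\Pi$ on $L^\infty(\pi_C)$ decays geometrically. Its norm on $L^1(\pi_C)$ is at most 2. By the Riesz–Thorin theorem, $\sum_{n\ge0}K^nu$ converges in $L^p(\pi_C)$. Now $I-K=(I-\tilde P)M$, where $M$ is a polynomial in $\tilde P$. Therefore $w=M\sum_nK^nu$ lies in $L^p(\pi_C)$ and solves $w-\tilde Pw=u$. If $C$ is an atom, then $u=w=0$.

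The variables $D_i=\chi_i+w(Z_i)-w(Z_{i-1})$ are stationary, ergodic martingale differences in $L^p$. Let $\ell(n)=\max\{i:\tau_i\le n\}$, so that $\ell(n)/n\to\pi(C)$ almost surely. Then

$$\Big|S_n-\sum_{i=1}^{\ell(n)}D_i\Big|\le|w(Z_0)|+|w(Z_{\ell(n)})|+\zeta_{\ell(n)+1}=o(n^{1/p})\quad\text{a.s.}, \tag{24}$$

by the Borel–Cantelli lemma for identically distributed variables in $L^p$.

Let $p=2$. Stationary, ergodic, square integrable martingale differences satisfy the functional CLT [Theorem 23.1 of Billingsley (1968)]. The random time change of Section 17 of that book and (24) give the functional CLT for $S_n$, with $\sigma^2=\pi(C)\mathsf E[D_1^2]$.

Let $p<2$ and put $D_i'=D_i\mathbb 1_{(|D_i|^p\le i)}$. Since $D_1\in L^p$, both $\sum i^{-2/p}\mathsf E[(D_i')^2]$ and $\sum i^{-1/p}\mathsf E|D_i-D_i'|$ are finite. Centring both parts at their conditional means writes $\sum i^{-1/p}D_i$ as an $L^2$-bounded martingale plus an absolutely convergent series. So it converges almost surely, and Kronecker's lemma and (24) give $n^{-1/p}S_n\to0$. $\square$

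PROOF OF PROPOSITION 2.2. Start the chain from $\nu$ and put $\Sigma_n=\sum_{k=0}^{n-1}\bar g(X_k)$. The successive draws from $\nu$ cut the path into i.i.d. blocks. Let $P_0(x,\cdot)=P(x,\cdot)-s(x)\nu$. Iterating $\pi=\pi(s)\nu+\pi P_0$ gives

$$\mathsf E_\nu[R]=\sum_{n\ge0}\nu P_0^n(E)\le1/\pi(s)<\infty.$$

Let $p<2$. The block sums $\xi_i$ satisfy $\limsup i^{-1/p}|\xi_i|=\infty$ almost surely, by the second Borel–Cantelli lemma. The $i$th block ends at a time asymptotic to $i\,\mathsf E_\nu[R]$. Hence $\limsup n^{-1/p}|\Sigma_n|=\infty$.

Let $p=2$, and suppose that $(n^{-1/2}\Sigma_n)$ is tight. Then there is $\delta>0$ such that $\mathsf E_\nu[\cos(t\Sigma_n)]\ge3/4$ whenever $nt^2\le\delta$. For an integer $N\ge2$ put

$$z=1-1/N,\qquad t=\sqrt{\delta/(2N)},\qquad G=\sum_{n\ge0}z^n\mathsf E_\nu[e^{it\Sigma_n}].$$

Splitting the sum at $n=2N$ gives $\operatorname{Re}G\ge N(\frac34-\frac74e^{-2})\ge N/2$. Regeneration at time $R$ gives

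$$G\,\big(1-\mathsf E_\nu[z^Re^{it\xi}]\big)=\mathsf E_\nu\Big[\sum_{n=0}^{R-1}z^ne^{it\Sigma_n}\Big].$$

Hence $|1-\mathsf E_\nu[z^Re^{it\xi}]|\le2\mathsf E_\nu[R]/N$. Since $1-z^R\le R/N$,

$$\mathsf E_\nu[1-\cos(t\xi)]\le3\mathsf E_\nu[R]/N=6t^2\mathsf E_\nu[R]/\delta.$$

Divide by $t^2$ and let $N\to\infty$. Fatou's lemma gives $\mathsf E_\nu[\xi^2]\le12\mathsf E_\nu[R]/\delta<\infty$, contrary to the hypothesis. $\square$
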